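# Near-Optimal $\mathcal H_\infty$ System Level Synthesis from Local Model Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized $\mathcal H_2$ synthesis splits into independent local problems, but localized $\mathcal H_\infty$ synthesis does not. This paper determines when the latter can still be solved locally to any accuracy, for state feedback with block-diagonal weights. We solve the problem on overlapping windows and average the solutions. The average is exactly feasible, and its suboptimality is bounded by a graph quantity that does not depend on the plant. A converse shows that, on a bounded-degree graph family, worst-case near-optimal local design is possible exactly when the family has Yu's property A. On grids and planar graphs, confining disturbances to $d$ hops using model data from $r$ hops has worst-case relative loss $\Theta(d/r)$, for $r$ between constant multiples of $d$ and of the diameter. Finally, for identity weights, bounded plant norms and bounded optimal cost, one polynomial in the plant matrices gives a gain within any prescribed tolerance of the centralized optimum on every graph.

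## I. Introduction

In a large networked system, three things should be local: the communication between sub-controllers, the spread of disturbances, and the design itself. By *local design* we mean that each part of the controller is computed from the models of nearby subsystems. The parts can then be computed in parallel, and a change to one subsystem forces a redesign only near it.

System level synthesis (SLS) obtains the first two properties from sparsity constraints on closed-loop responses [2]. Du and Li [1] develop it in continuous time for both $\mathcal H_2$ and $\mathcal H_\infty$ control. The third property depends on the objective. The $\mathcal H_2$ cost is a sum over columns of the response, so it can be minimized locally [1], [3], [4]. The $\mathcal H_\infty$ norm is not even partially separable [2, Sec. 5.5], and the $\mathcal H_\infty$ program of [1] contains one linear matrix inequality (LMI) for the whole network.

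Size-independent near-optimality guarantees are available for the $\mathcal H_2$ cost [5], [6]. Scalable optimal $\mathcal H_\infty$ designs use special structure, such as spatial invariance [7] or symmetry [8], [9]. Design with limited model information, measured by a competitive ratio, was studied for quadratic costs in [10], [11], and [12] gives a suboptimal numerical method for $\mathcal H_\infty$. We know of no earlier result showing that the $\mathcal H_\infty$ ratio tends to one for general plants, or identifying the networks on which it does.

Averaging over windows is related to Baker's shifting technique [13] and to local algorithms for max-min linear programs [14]. Property A [15] is known to characterize the spaces on which the norm of a *given* finite-range operator can be estimated locally [16], [17]. Here the operator must be *chosen* locally, and a converse has to exclude every possible design rule.

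After stating the problem (Section II), we bound the loss of averaging by a graph quantity $\chi$ (Section III). We then show that $\chi$ also limits every other local rule, which gives the characterization and the sharp rate (Section IV). Section V removes the graph restriction for well-conditioned plants when the locality parameter may grow. Section VI gives examples.

**Notation:** $\frac1s\mathcal{RH}_\infty$ is the space of stable, strictly proper, real rational transfer matrices. $\mathcal N_r(S)$ is the set of vertices within $r$ hops of a vertex or set $S$. Diameters are measured in the whole graph. For a vector $\mu$ indexed by vertices, $\mu(S)=\sum_{i\in S}\mu_i$. Matrix norms are spectral norms.

## II. Problem setup

### A. Localized $\mathcal H_\infty$ control

Consider the system
$$\dot x=Ax+Bu+w. \tag{1}$$
Its $N$ subsystems form the vertex set $\mathcal V$ of a connected undirected graph $\mathcal G$. The blocks $[A]_{ij}$ and $[B]_{ij}$ vanish unless $i$ and $j$ are equal or adjacent. The weights $Q,R\succ0$ are block diagonal. We call $(A,B,Q,R)$ a *plant on $\mathcal G$*.

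The closed-loop responses $\mathbf\Phi=[\mathbf\Phi_x;\mathbf\Phi_u]$ from $w$ to $(x,u)$ under stabilizing linear state feedback are the solutions of [1]
$$\begin{bmatrix}sI-A&-B\end{bmatrix}\mathbf\Phi=I,\qquad \mathbf\Phi\in\tfrac1s\mathcal{RH}_\infty. \tag{2}$$
A response is *$d$-localized* if $[\mathbf\Phi_x]_{ij}$ and $[\mathbf\Phi_u]_{ij}$ vanish for $i\notin\mathcal N_d(j)$. Fix $d\ge1$, and write
$$S^+=\mathcal N_d(S),\qquad \Delta=\max_j|\mathcal N_d(j)|.$$
The cost of a response is
$$\gamma(\mathbf\Phi)=\|\mathbf\Psi\|_{\mathcal H_\infty},\qquad \mathbf\Psi=\mathrm{blkdiag}(Q^{1/2},R^{1/2})\,\mathbf\Phi .$$
A response is *feasible* if it is $d$-localized and satisfies (2). A plant is feasible if it has such a response. Let $\gamma^\star$ be the infimum of the cost over feasible responses.

The constraints act on each block column $\mathbf\Phi_j$ separately. They define a convex set $\mathcal F_j$, which depends only on the subsystems in $\mathcal N_{d+1}(j)$. Only the cost couples the columns.

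### B. Problem statement

The *data* of subsystem $i$ are its block rows of $A$, $B$, $Q$ and $R$.

**Local design.** A *design rule of radius $r$* assigns a feasible response to every feasible plant on $\mathcal G$, so that $\mathbf\Phi_j$ depends on the plant only through the data in $\mathcal N_r(j)$. The rule may know all of $\mathcal G$ and may use unlimited computation.

The *competitive ratio* of a rule is the supremum of $\gamma(\mathbf\Phi)/\gamma^\star$ over feasible plants. We seek $\kappa(r)$, the infimum of this ratio over rules of radius $r$. For the $\mathcal H_2$ cost, the corresponding quantity equals one at $r=d+1$.

## III. Synthesis by averaging

For a nonempty *window* $S\subseteq\mathcal V$, let $\mathbf\Psi_S$ consist of the block columns of $\mathbf\Psi$ indexed by $S$. The window problem is
$$\gamma_S=\inf\{\|\mathbf\Psi_S\|_{\mathcal H_\infty}:\ \mathbf\Phi_j\in\mathcal F_j\text{ for }j\in S\}. \tag{3}$$
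It accounts only for disturbances entering in $S$, and uses only the data in $\mathcal N_{d+1}(S)$.

A *cover* is a collection of weights $\lambda_S\ge0$ such that
$$c_j:=\sum_{S\ni j}\lambda_S\ge1\quad\text{for all }j.$$
Its *overlap* is $\max_i\sum_{S:\,i\in S^+}\lambda_S$. Let $\chi(L)$ be the least overlap of a cover by windows of diameter at most $L$. This number is at least one, is nonincreasing in $L$, and depends only on $\mathcal G$, $d$ and $L$.

The design has two steps. First, solve (3) on each window of positive weight, obtaining columns $\mathbf\Phi^S_j$. Then set
$$\mathbf\Phi_j=\frac1{c_j}\sum_{S\ni j}\lambda_S\,\mathbf\Phi_j^S. \tag{4}$$

**Theorem 1.** For every feasible plant on $\mathcal G$, the following hold.

**Statement 1.** If the cover has overlap $\chi$ and each window solution has cost at most $g$, then (4) is feasible and $\gamma(\mathbf\Phi)\le\sqrt\chi\,g$.

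**Statement 2.** For every $L$,
$$\max_{\operatorname{diam}S\le L}\gamma_S\ \le\ \gamma^\star\ \le\ \sqrt{\chi(L)}\max_{\operatorname{diam}S\le L}\gamma_S. \tag{5}$$
Moreover, $\kappa(L+d+1)\le\sqrt{\chi(L)}$.

*Proof.* *(Statement 1)* Each column in (4) is a convex combination of elements of $\mathcal F_j$, so the response is feasible.

Fix a frequency and a vector $w$, and put $[v]_j=[w]_j/c_j$. Let $z^S$ be the output obtained by applying the weighted solution of window $S$ to the restriction of $v$ to $S$. Then $\mathbf\Psi w=\sum_S\lambda_Sz^S$, and $z^S$ is supported on $S^+$. By Cauchy–Schwarz,
$$\|[\mathbf\Psi w]_i\|^2\le\Big(\sum_{S:\,i\in S^+}\lambda_S\Big)\sum_S\lambda_S\|[z^S]_i\|^2 .$$
Summing over $i$ gives
$$\|\mathbf\Psi w\|^2\le\chi g^2\sum_S\lambda_S\sum_{j\in S}\|[v]_j\|^2=\chi g^2\sum_j\frac{\|[w]_j\|^2}{c_j}\le\chi g^2\|w\|^2 .$$

*(Statement 2)* Deleting columns does not increase the norm, so $\gamma_S\le\gamma^\star$. Also $\gamma_S>0$, as one sees by evaluating (2) at $s=1$.

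Fix $\delta>0$ and an optimal cover. For each window, select a solution of cost at most $(1+\delta)\gamma_S$, as a function of the data in $\mathcal N_{d+1}(S)$. Then (4) is a rule of radius $L+d+1$. Apply Statement 1 and let $\delta\to0$. ∎

**Remark:** The proof uses only convexity and the supports of the columns. It therefore allows further convex constraints on each column, with $\gamma^\star$ and $\gamma_S$ denoting the constrained optima. In particular, the poles may be prescribed as in [1]. Then (3) is the LMI program of [1] restricted to a window. For bounded degree, subsystem dimension and number of poles, its size is independent of $N$. A basic optimal solution of the linear program for $\chi(L)$ uses at most $2N$ windows.

Good covers can be built from random partitions.

**Lemma 1.** Suppose a random partition of $\mathcal V$ has clusters of diameter at most $L$, and each $\mathcal N_d(j)$ lies in a single cluster with probability at least $q>0$. Then $\chi(L)\le1/q$.

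*Proof.* The *core* of a cluster $C$ is $\{j:\mathcal N_d(j)\subseteq C\}$. Let $\lambda_S$ be $1/q$ times the probability that $S$ is a core. Then $c_j\ge1$. Within one partition the sets $S^+$ are disjoint, so the overlap is at most $1/q$. ∎

We use two known constructions.

- For every graph and $L\ge8d$, one can take $q=\min_j\big(|\mathcal N_{L/8}(j)|/|\mathcal N_L(j)|\big)^{16d/L}$ [18, Lemma 3.1].
- For graphs excluding a fixed minor, including planar graphs, one can take $q=1-\beta d/L$ for $L>\beta d$. Here $\beta$ depends only on the minor [19].

Thus $\chi(L)\to1$ uniformly on families of uniformly subexponential growth. For minor-free families, $\chi(L)=1+O(d/L)$ once $L/d$ is large. The same bound holds for *volume-doubling* families, in which $|\mathcal N_{2t}(j)|/|\mathcal N_t(j)|$ is uniformly bounded for $t\ge1$. These include grids of any fixed dimension.

## IV. Limits of local design

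The lower bounds in this section concern problem (2) with free poles. They are worst-case over plants, and use only stable plants with one state per subsystem.

### A. Transport plants

Let $J$ be a signed incidence matrix of $\mathcal G$. Each edge carries one input, owned by one of its endpoints. For positive vectors $\nu,\mu$ and $\epsilon>0$, define
$$A=-I,\quad B=\mathrm{diag}(\nu)^{-1/2}J,\quad Q=\mathrm{diag}(\nu_i/\mu_i),\quad R=\epsilon^2I. \tag{6}$$
This is a network of leaky buffers joined by controlled flows, with demands $\nu$ and capacities $\mu$. It is feasible with $\mathbf\Phi_u=0$. The data of subsystem $i$ depend only on $\nu_i$, $\mu_i$ and $\epsilon$.

**Lemma 2.** For plant (6), the following hold.

**Statement 1.** For a window $W$, let $\varrho=\max_{\emptyset\ne S\subseteq W}\nu(S)/\mu(S^+)$. Then $\gamma_W\le\sqrt\varrho+O(\epsilon)$ for fixed $\nu,\mu$.

**Statement 2.** For a feasible response, define
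$$f_j(T)=\sum_{i\in T}\sqrt{\nu_i/\nu_j}\,[\mathbf\Phi_x(0)]_{ij}.$$
Then $f_j$ is a signed measure of total mass one, supported on $\mathcal N_d(j)$. For every $T\subseteq\mathcal V$,
$$\sum_j\nu_jf_j(T)^2\le\gamma(\mathbf\Phi)^2\mu(T). \tag{7}$$

*Proof.* *(Statement 1)* By the max-flow min-cut theorem, there are $\pi_{ij}\ge0$, for $j\in W$ and $i\in\mathcal N_d(j)$, such that
$$\sum_i\pi_{ij}=1,\qquad\sum_j\pi_{ij}\nu_j\le\varrho\mu_i .$$
Put $X_{ij}=\pi_{ij}\sqrt{\nu_j/\nu_i}$. By Cauchy–Schwarz,
$$\|Q^{1/2}Xw\|^2\le\sum_i\frac1{\mu_i}\Big(\sum_j\pi_{ij}\nu_j\Big)\Big(\sum_j\pi_{ij}|w_j|^2\Big)\le\varrho\|w\|^2 .$$
The vector $\mathrm{diag}(\nu)^{1/2}(X_j-e_j)$ sums to zero and is supported on the connected set $\mathcal N_d(j)$. Hence $X_j-e_j=BU_j$ for a flow $U_j$ on edges inside that set. For $\tau>0$, the columns
$$\mathbf\Phi_{u,j}=\frac{U_j}{\tau s+1},\qquad \mathbf\Phi_{x,j}=\frac{X_j}{s+1}+\frac{\tau s\,(e_j-X_j)}{(\tau s+1)(s+1)}$$
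belong to $\mathcal F_j$. The last term has norm $O(\tau)$, so letting $\tau\to0$ gives $\gamma_W\le\sqrt\varrho+\epsilon\|U\|$.

*(Statement 2)* Since $\sqrt\nu^{\top}B=0$, equation (2) at $s=0$ gives $\sqrt\nu^\top\mathbf\Phi_x(0)=\sqrt\nu^\top$. This says $f_j(\mathcal V)=1$. Let $y_i=\sqrt{\mu_i}$ on $T$ and $y_i=0$ elsewhere. The $j$th entry of $y^\top Q^{1/2}\mathbf\Phi_x(0)$ is $\sqrt{\nu_j}f_j(T)$, which gives (7). ∎

### B. A converse for every graph

**Theorem 2.** For every $\mathcal G$ and $d\ge1$, the following hold.

**Statement 1.** The constant $\sqrt{\chi(L)}$ in (5) is the smallest one valid for all feasible plants.

**Statement 2.** For every radius $r$ and integer $k\ge1$,
$$1+\Delta\big(\kappa(r)^2-1\big)\ \ge\ \big(1-e^{-k/\Delta}\big)\,\chi\big(k(2r+4d)\big). \tag{8}$$

*Proof.* Linear programming duality gives
$$\chi(L)=\sup\Big\{\frac{\nu(\mathcal V)}{\mu(\mathcal V)}:\ \nu(S)\le\mu(S^+)\text{ whenever }\operatorname{diam}S\le L\Big\}, \tag{9}$$
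over nonnegative $\nu$ and $\mu\neq0$. We may restrict to positive vectors, because adding the same constant to every entry of both preserves the constraints.

*(Statement 1)* Take plant (6) with $(\nu,\mu)$ admissible in (9). Lemma 2 gives $\gamma_S\le1+O(\epsilon)$ whenever $\operatorname{diam}S\le L$. Inequality (7) with $T=\mathcal V$ gives $(\gamma^\star)^2\ge\nu(\mathcal V)/\mu(\mathcal V)$. Let $\epsilon\to0$ and take the supremum.

*(Statement 2)* Fix a rule of radius $r$ with finite ratio $\kappa$. Given $L$, put $L'=L+2r+4d$, $\chi=\chi(L)$ and $\chi'=\chi(L')$. We first prove
$$\kappa^2\chi\ \ge\ \chi'\Big(1+\frac{\chi-1}{\Delta}\Big). \tag{10}$$
Let $(\nu,\mu)$ be admissible in (9) at scale $L'$. Apply the rule to plant (6), and let $f_j$ be the resulting measures.

Consider a set $T$ of diameter at most $L+2d$. Then $W=\mathcal N_{r+d}(T)$ has diameter at most $L'$. Form a second plant by replacing $\nu_i$ with a small $\delta>0$ for $i\notin W$. Since $\nu(S\cap W)\le\mu(S^+)$ for every $S$, Lemma 2 bounds the optimal cost of the second plant by $1+o(1)$. Here and below, $\epsilon\to0$ first and then $\delta\to0$. There are finitely many sets $T$, so the same parameters serve all of them.

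The rule returns the same columns $j\in T^+$ for both plants, because these columns see the same data. For $j\notin T^+$ we have $f_j(T)=0$. Applying (7) to the second plant therefore gives
$$\sum_j\nu_jf_j(T)^2\le(\kappa^2+o(1))\,\mu(T). \tag{11}$$

Now take an optimal cover at scale $L$. Form a list of test sets $T$ with weights $\omega_T$ as follows. Include each $S^+$ with weight $\lambda_S$, and add singletons until every vertex has total weight exactly $\chi$. Each test set satisfies (11), and
$$\sum_T\omega_T\mu(T)=\chi\mu(\mathcal V),\qquad\sum_T\omega_Tf_j(T)=\chi .$$

Fix $j$. The test sets $S^+$ with $j\in S$ contain $\mathcal N_d(j)$. They have $f_j(S^+)=1$ and total weight $c_j\in[1,\chi]$. The remaining sets contribute $\chi-c_j$ to $\sum_T\omega_Tf_j(T)$. They also cover each vertex of $\mathcal N_d(j)$ with weight $\chi-c_j$, so those meeting $\mathcal N_d(j)$ have total weight at most $\Delta(\chi-c_j)$. By Cauchy–Schwarz,
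$$\sum_T\omega_Tf_j(T)^2\ge c_j+\frac{\chi-c_j}\Delta\ge1+\frac{\chi-1}\Delta .$$
Sum (11) with weights $\omega_T$, pass to the limit, and take the supremum in (9). This proves (10).

Put $z_k=1/\chi(k(2r+4d))$ and $\theta=(1-1/\Delta)/\kappa^2$. Inequality (10) becomes the linear recursion
$$z_{k+1}\ge\theta z_k+\frac1{\Delta\kappa^2}.$$
Since $z_0\ge0$, we obtain $z_k\ge(1-\theta^k)/(1+\Delta(\kappa^2-1))$. Finally $\theta^k\le e^{-k/\Delta}$. Taking the infimum over rules gives (8). ∎

**Remark:** Averaging is thus nearly the best rule on each bounded-degree graph. Suppose any rule of radius $r$ has squared ratio at most $1+\eta$, with $0<\eta\le\frac12$. Take $k=\lceil\Delta\ln(1/\eta)\rceil$ in (8). Then there is a cover of overlap at most $1+4\Delta\eta$ whose windows have diameter $O(\Delta(r+d)\log(1/\eta))$.

A graph family has *property A* [15] if, for every $\eta>0$, there is an $L$ with the following property. On each graph there are probability vectors $p^j$, supported on $\mathcal N_L(j)$, such that $\|p^i-p^j\|_1\le\eta$ for adjacent $i,j$.

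**Corollary 1.** Fix $d\ge1$ and a family of graphs of uniformly bounded degree. Then $\kappa(r)\to1$ uniformly over the family if and only if the family has property A.

*Proof.* By Theorem 1 and the preceding remark, $\kappa(r)\to1$ uniformly if and only if $\chi(L)\to1$ uniformly.

Given property A, use the windows $\{j:p^j_v>t\}$ for $v\in\mathcal V$ and $t>0$, with weight $dt$. They have diameter at most $2L$, and $c_j=1$. The overlap at $i$ is
$$\sum_v\max_{j\in\mathcal N_d(i)}p_v^j\le1+\sum_{j\in\mathcal N_d(i)}\|p^j-p^i\|_1\le1+\Delta d\eta .$$

Conversely, take a cover of overlap $\chi$ and choose a vertex $v_S$ in each window. Set $p^j=c_j^{-1}\sum_{S\ni j}\lambda_Se_{v_S}$. For adjacent $i,j$, the windows containing $j$ but not $i$ have weight at most $\chi-c_i\le\chi-1$. The same holds with $i,j$ exchanged. Since $c_i,c_j\in[1,\chi]$, it follows that $\|p^i-p^j\|_1\le4(\chi-1)$. ∎

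### C. The sharp rate

**Theorem 3.** If $r\ge d$ and $\mathcal G$ has diameter at least $6(r+d)$, then
$$\kappa(r)^2\ge1+\frac{d}{16(r+d)}.$$
Consequently, on minor-free families and on volume-doubling families,
$$\kappa(r)=1+\Theta(d/r)\qquad\text{for }Cd\le r\le\operatorname{diam}(\mathcal G)/12,$$
where $C$ and the implied constants depend only on the family.

*Proof.* Put $\ell=r+d$ and choose a shortest path $v_{1-3\ell},\dots,v_{3\ell}$. We define two plants of the form (6).

In the first, $\nu=1$ on $v_{1-\ell},\dots,v_{3\ell}$ and $\mu=1$ on $v_{1-\ell-d},\dots,v_{3\ell}$. At all other vertices, $\nu=\delta^2$ and $\mu=\delta$, respectively. The second plant is obtained by the reflection $v_t\mapsto v_{1-t}$.

If $S$ contains $n\ge1$ vertices of unit demand, then $S^+$ contains at least $n+d$ vertices of unit capacity. If it contains none, then $\nu(S)/\mu(S^+)\le\delta$. By Lemma 2, both plants satisfy
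$$(\gamma^\star)^2\le\frac{4\ell}{4\ell+d}+o(1).$$

Let $T$ be the set of vertices at distance at least $3\ell$ from $v_{1-3\ell}$. It contains $v_t$ exactly when $t\ge1$. The $2d$ columns $v_{1-d},\dots,v_d$ see the same data in both plants, so a rule of radius $r$ gives them the same measures $f_j$. These measures put total mass at least $d$ on $T$ or on its complement.

Suppose it is $T$, and use the first plant. The $2d$ columns contribute at least $d^2/(2d)$ to the left side of (7). Each column $v_t$ with $d<t\le3\ell$ contributes one. Since $\mu(T)=3\ell+o(1)$,
$$\gamma(\mathbf\Phi)^2\ge1-\frac d{6\ell}-o(1).$$
In the other case, the second plant and the complement of $T$ give the same bound. Hence
$$\kappa(r)^2\ge\Big(1-\frac d{6\ell}\Big)\Big(1+\frac d{4\ell}\Big)\ge1+\frac d{16\ell},$$
where we used $d/\ell\le\frac12$. The matching upper bound follows from Theorem 1 and Lemma 1. ∎

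## V. Local design on arbitrary graphs

The obstruction in Corollary 1 concerns a fixed $d$ and arbitrary plant parameters. It disappears if the plants are well conditioned and the range may grow with the accuracy.

In this section $Q$ and $R$ are identity matrices. Let $\gamma_c$ be the centralized optimum, that is, the infimum of the cost subject only to (2). The usual Riccati design searches for $\gamma_c$, which is a global quantity. The next result avoids that search.

**Theorem 4.** Fix $a,\Gamma>0$. Consider all plants, of any dimensions, with $\|A\|,\|B\|\le a$ and $\gamma_c\le\Gamma$. There are an absolute constant $k_0$ and a constant $C=C(a,\Gamma)$ such that the following hold for $0<\epsilon<\frac12$.

**Statement 1.** There is one real polynomial $p$ in three noncommuting variables, of degree at most $C\epsilon^{-k_0}$, such that
$$u=-B^\top p(A,A^\top,BB^\top)\,x \tag{12}$$
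stabilizes every such plant with cost at most $(1+\epsilon)\gamma_c$.

**Statement 2.** Suppose that, on some class of these plants, a rule of radius $b$ returns $b$-localized solutions of (2) with cost at most $\Gamma$. Then, for some $r\le b+C\epsilon^{-k_0}$, a rule of radius $r$ returns $r$-localized solutions of (2) on that class with cost at most $(1+\epsilon)\gamma_c$.

The proof is given in the Appendix. On every graph, (12) uses both states and model data from only $O(\epsilon^{-k_0})$ hops. It is an approximate counterpart, for general $A$, of the optimal gain $B^\top A^{-1}$ for symmetric Hurwitz $A$ [8]. Statement 2 adds exact local disturbance rejection. We have not optimized $k_0$.

## VI. Examples

The numbers below are guarantees from the theorems, and hold for every feasible choice of plant parameters and poles.

### A. Chain plant

Give every interval of $\ell$ integers, intersected with the chain, weight $1/\ell$. The overlap is at most $1+2d/\ell$. With $d=2$ as in [1], windows of 40 nodes give a cost within 5% of the network-wide localized optimum, whatever the length of the chain.

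When $B=I$, the hypothesis of Statement 2 of Theorem 4 holds on any graph with $b=1$ and $\Gamma=a+2$. Take $\mathbf\Phi_x=I/(s+1)$ and $\mathbf\Phi_u=-(A+I)/(s+1)$.

### B. Grid plant

For a subgraph of the square lattice, give every $\ell\times\ell$ square weight $\ell^{-2}$. The overlap is at most $(1+2d/\ell)^2$, so the relative loss is at most $2d/\ell$. For the swing equations of [1] with $d=1$, windows of side 20 lose at most 10%, for a grid of any size.

## Appendix: Proof of Theorem 4

The idea is to replace the scalar $\gamma^{-2}$ in the Riccati equation by a matrix $\Lambda$. This matrix is nearly achievable and satisfies $\Lambda\succeq\gamma_c^{-2}I$, although its formula does not involve $\gamma_c$. It comes from the following lemma, a regularized relative of the infimum in the spectral order [20].

**Lemma 3.** Let $H\succeq0$ be an $m\times m$ block matrix with square blocks of equal size, and let $M,\bar\lambda>0$. Define
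$$X_l=(lI-H)_+^2,\qquad D_l=m\sum_{k=1}^m[X_l]_{kk},\qquad\Lambda=\int_0^{\bar\lambda}(I+M^2D_l)^{-1}dl, \tag{13}$$
where $(\cdot)_+$ is the positive part. Then
$$\min\{\lambda_{\min}(H),\bar\lambda\}I\preceq\Lambda\preceq\bar\lambda I,\qquad I_m\otimes\Lambda\preceq H+\tfrac2MI .$$

*Proof.* The integrand lies between $0$ and $I$, and equals $I$ for $l\le\lambda_{\min}(H)$. This gives the first two bounds.

By Cauchy–Schwarz, $y^\top X_ly\le m\sum_ky_k^\top[X_l]_{kk}y_k$. Thus $X_l\preceq I_m\otimes D_l$. Inversion reverses the order, so
$$I_m\otimes\Lambda\preceq\int_0^\infty(I+M^2X_l)^{-1}dl=H+\frac\pi{2M}I .$$
The last equality is checked on each eigenvector of $H$. ∎

Below, $c$ and $C$ are positive constants depending only on $a$ and $\Gamma$. We prove the cost bounds with $1+C\epsilon$ in place of $1+\epsilon$. Rescaling $\epsilon$ then gives the theorem.

**Step 1: A dual quadratic form.** Let $\mathcal W$ be the Sobolev space of functions $y:[0,\infty)\to\mathbb R^n$, where $n$ is the state dimension. Its norm is $\|y\|_{\mathcal W}^2=\|y\|^2+\|\dot y\|^2$, with $L^2$ norms on the right. Define
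$$h(y)=\|\dot y+A^\top y\|^2+\|B^\top y\|^2 .$$
Drive any solution of (2) with $w=y$ from $x(0)=0$. Integration by parts gives
$$\|y\|^2=\langle y,\dot x-Ax-Bu\rangle=-\langle\dot y+A^\top y,x\rangle-\langle B^\top y,u\rangle\le\sqrt{h(y)}\,\gamma(\mathbf\Phi)\|y\|.$$
Since also $\|\dot y\|^2\le2h(y)+2a^2\|y\|^2$, we obtain
$$h(y)\ge\gamma_c^{-2}\|y\|^2,\qquad h(y)\ge c\|y\|_{\mathcal W}^2. \tag{14}$$
Taking $y=e^{-\theta t}v$ and letting $\theta\downarrow0$ shows that $\gamma_c^{-2}\le2a^2$.

**Step 2: The matrix level.** Let $M$ be a positive integer. Consider the continuous scalar functions that are piecewise linear with mesh $1/M$ and vanish for $t\ge M$. They form a space of dimension $m=M^2$. Fix an $L^2$-orthonormal basis, and let $H$ be the block matrix of $h$ on the corresponding $\mathbb R^n$-valued functions.

By (14), $H\succeq\gamma_c^{-2}I$. Also $\|H\|\le CM^2$, because these functions satisfy $\|\dot y\|^2\le12M^2\|y\|^2$. Define $\Lambda$ by (13) with $\bar\lambda=2a^2$. Lemma 3 gives
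$$\gamma_c^{-2}I\preceq\Lambda\preceq2a^2I .$$
It also shows that $q(y):=h(y)-\langle y,\Lambda y\rangle$ is at least $-\frac2M\|y\|^2$ on these piecewise linear functions. We claim that
$$q(y)\ge-\frac CM\|y\|_{\mathcal W}^2\qquad\text{for all }y\in\mathcal W. \tag{15}$$

First suppose $y$ vanishes for $t\ge M$. Let $z$ be its piecewise linear interpolant and $e=y-z$. Then $\|\dot z\|\le\|\dot y\|$, $\|e\|\le\|\dot y\|/M$, and $e(0)=e(M)=0$. Write
$$q(y)=\|\dot y\|^2+2\langle\dot y,A^\top y\rangle+\langle y,(AA^\top+BB^\top-\Lambda)y\rangle .$$
Integration by parts gives
$$\langle\dot y,A^\top y\rangle-\langle\dot z,A^\top z\rangle=-\langle e,A^\top\dot y\rangle+\langle\dot z,A^\top e\rangle .$$
Hence $q(y)\ge q(z)-\frac CM\|y\|^2_{\mathcal W}$, which proves (15) in this case.

For general $y$, let $\phi(t)=\sqrt{2/M}\sin(\pi t/M)$ on $[0,M]$ and zero elsewhere. For $\tau\in\mathbb R$, put $y_\tau(t)=\phi(t-\tau)y(t)$. The first case applies to $y_\tau$, after a left shift when $\tau>0$. Since $\int\phi^2=1$ and $\int\phi\dot\phi=0$,
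$$\int_{\mathbb R}q(y_\tau)\,d\tau=q(y)+\frac{\pi^2}{M^2}\|y\|^2 .$$
The same identity holds with $\|\cdot\|_{\mathcal W}^2$ in place of $q$. This proves (15).

Now take $M=\lceil C/\epsilon\rceil$ with $C$ large enough, and put $\Lambda'=(1-\epsilon)\Lambda$. Let $Z$ be the self-adjoint operator on $\mathcal W$ representing
$$h(y)-\langle y,\Lambda'y\rangle=\epsilon h(y)+(1-\epsilon)q(y).$$
By (14) and (15), $c\epsilon I\preceq Z\preceq CI$.

**Step 3: The gain.** Let $Ey=y(0)$. Its adjoint on $\mathcal W$ is $E^*v=e^{-t}v$, so $EE^*=I$. Put $P=EZ^{-1}E^*$. Then
$$cI\preceq P\preceq(C/\epsilon)I .$$
The minimum of $\langle y,Zy\rangle_{\mathcal W}$ subject to $y(0)=v$ is $v^\top Yv$, where $Y=P^{-1}$.

This minimization is a linear-quadratic problem for the controllable system $\dot y=-A^\top y+\zeta$, with input weight $I$ and state weight $BB^\top-\Lambda'$. When such a problem has a finite infimum over square-integrable trajectories for every initial state, its value matrix solves the algebraic Riccati equation. This holds even for an indefinite state weight [21]. Therefore
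$$BB^\top-AY-YA^\top-Y^2=\Lambda'.$$
Along (1) with $u=-B^\top Px$, it follows that
$$\frac d{dt}x^\top Px+\|x\|^2+\|u\|^2=2x^\top Pw-x^\top P\Lambda'Px\le\frac{\gamma_c^2}{1-\epsilon}\|w\|^2. \tag{16}$$
The equality with $w=0$ shows that this gain is stabilizing. The inequality bounds its cost by $\gamma_1:=\gamma_c/\sqrt{1-\epsilon}$.

**Step 4: Polynomial approximation.** All approximations below have coefficients independent of the plant.

The blocks of $H$ are polynomials of degree at most two in $A$, $A^\top$ and $BB^\top$. For $l\le2a^2$, the function $t\mapsto(l-t)_+^2$ is $4a^2$-Lipschitz on $[0,CM^2]$. Its Bernstein polynomials therefore approximate $X_l$, and hence $D_l$, to accuracy $\delta$ with degree polynomial in $M/\delta$. Their coefficients are continuous in $l$.

For inverses we use the following fact. Suppose $\alpha I\preceq F\preceq\beta I$, and $\hat F$ is self-adjoint with $\|\hat F-F\|\le\delta\le\alpha/2$. Then $\|\hat F^{-1}-F^{-1}\|\le2\delta/\alpha^2$, and the series
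$$\hat F^{-1}=\frac1{2\beta}\sum_{k\ge0}\Big(I-\frac{\hat F}{2\beta}\Big)^k$$
converges geometrically with ratio at most $1-\alpha/(4\beta)$.

Apply this to $I+M^2D_l$ and integrate over $l$. This gives a symmetric polynomial approximation of $\Lambda$, of degree polynomial in $M$ and the inverse accuracy.

Next apply it to $Z$, with $\Lambda$ replaced by that approximation. The operator $Z$ is a sum of fixed operators on the scalar Sobolev space, tensored with $I$, $A$, $A^\top$ and $AA^\top+BB^\top-\Lambda'$. Compressing any power of it by $E$ therefore gives a polynomial in these matrices with scalar coefficients.

All condition numbers and required inverse accuracies are polynomial in $1/\epsilon$. We obtain $\hat P=p(A,A^\top,BB^\top)$, of degree polynomial in $1/\epsilon$, with $\|\hat P-P\|\le\delta:=c\epsilon$. The constant $c$ may be taken as small as we wish.

Put $\hat A=A-BB^\top\hat P$. By (16),
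$$\hat A^\top P+P\hat A\preceq-(1-2a^2\delta\|P\|)I\preceq-\tfrac12I, \tag{17}$$
so (12) is stabilizing. The gain error changes $u$ by at most $a\delta\|x\|$, and acts as an extra disturbance of size at most $a^2\delta\|x\|$. The cost of (12) is therefore at most
$$\frac{(1+a\delta)\gamma_1}{1-a^2\delta\gamma_1}\le(1+C\epsilon)\gamma_c .$$
This proves Statement 1.

**Step 5: Exact localization.** We truncate the response and repair the residual with the given localized response. A repair of this kind is used for the $\mathcal H_2$ cost in [6].

Choose $\xi=C\epsilon^{-3}$ large enough that $\xi\ge4\|P\|\|\hat A\|^2$ for all plants considered. By (17), the matrix $F=I+\hat A/\xi$ satisfies
$$F^\top PF\preceq P-\frac1{4\xi}I\preceq(1-c\epsilon^4)P .$$
Hence $\|F^k\|\le\epsilon$ for a plant-independent $k$ that is polynomial in $1/\epsilon$. Put $\mathbf\Theta=(\xi/(s+\xi))^kF^k$, so that $\|\mathbf\Theta\|_{\mathcal H_\infty}\le\epsilon$.

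Let $\hat{\mathbf\Phi}=[I;-B^\top\hat P](sI-\hat A)^{-1}$ be the response of (12). Let $\mathbf\Phi^0$ be the response returned by the given rule. Both satisfy (2), and therefore so does
$$\mathbf\Phi=\hat{\mathbf\Phi}(I-\mathbf\Theta)+\mathbf\Phi^0\mathbf\Theta .$$
Its cost is at most $(1+\epsilon)\gamma(\hat{\mathbf\Phi})+\epsilon\Gamma$. This is at most $(1+C\epsilon)\gamma_c$, because $\gamma_c^{-2}\le2a^2$. Finally,
$$(sI-\hat A)^{-1}(I-\mathbf\Theta)=\sum_{t=0}^{k-1}\frac{(\hat A+\xi I)^t}{(s+\xi)^{t+1}} .$$
Each column of $\mathbf\Phi$ is thus supported on, and determined by the data in, a ball of radius $b+O(k(1+\deg p))$. This proves Statement 2. ∎
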